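\documentclass[twocolumn]{autart}
\usepackage{mathptmx,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathfrak m}

\begin{document}
\begin{frontmatter}
\title{Sharp Asymptotic Safety Margins for Finite Swarms under Indirect, Speed-Limited Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field control barrier functions certify the safety of a density. A finite swarm of noisy agents also needs a margin. We determine the optimal margin, including its leading constant, for a linear overlap constraint on a diffusive population at graph distance $d$ from speed-limited actuated agents. We assume smooth interactions on a torus and a nondegenerate mean-field plan that starts strictly safe and uses less than the full speed. With $N$ agents per population, horizon $T$ and failure probability $p$, the margin is an explicit multiple of $(\ell/N)^{(d+1)/(2d+1)}$, where $\ell=\log(TN^{1/(2d+1)}/p)$ is assumed to be $o(N)$. No causal controller that tracks the plan can use an asymptotically smaller time-averaged margin where the plan lies on the constraint boundary. On any fixed horizon, an explicit filter using exact position measurements attains this margin. A single formula covers populations of unequal sizes. For a leader-follower model with noiseless leaders and exponential repulsion, nondegeneracy is automatic for plans with densities. Around stationary densities of this model, the optimal margin is attained whenever $\log(T/p)$ is sublinear in the number of followers.
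\end{abstract}
\end{frontmatter}

\section{Introduction}
In shepherding and related tasks, the agents that must be protected receive no commands and respond only to other agents. Density models make such tasks tractable \citep{maffettone}, but the resulting controllers run on finitely many noisy agents, steered by leaders of limited speed. A fluctuation of the followers changes their exposure to danger at once, whereas the leaders must move before they can oppose it.

Control barrier functions (CBFs) \citep{ames} and their higher-order versions \citep{xiao} have been extended to densities by \citet{fung}, \citet{tomaselliA} and \citet{nurbekyan}. Our starting point is the work of \citet{source}. They show that a nondegenerate safety functional of a population at graph distance $d$ from the actuated one has relative degree $d+1$. They leave open both bounded control authority and guarantees for finitely many agents. Together, these raise a quantitative question: how far from the constraint boundary must a finite swarm stay?

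The closest results address other settings. \citet{daudin} proves a mean-field limit under an almost-sure constraint on the empirical measure, with unbounded controls acting on every agent. \citet{fu} certify aggregate chance constraints for directly controlled Markov chains. They tighten the constraint by a multiple of the standard deviation, which is of order $N^{-1/2}$. \citet{kalise} show that a mean-field feedback keeps directly actuated agents within sampling error of a target for exponentially long times. Stochastic CBFs of high relative degree \citep{sarkar,clark} aim at sufficient conditions for safety, and \citet{so} show that almost-sure guarantees are delicate even with unbounded inputs. None of these works identifies the margin that indirect actuation makes unavoidable.

The contributions of this paper are as follows; the standing assumptions are (A1)--(A3) in Section~\ref{sec:model}.
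First, we give an explicit margin $m_N(t)$ in terms of the interaction graph and the population sizes. Every causal controller that tracks a mean-field plan needs this margin, on time average, where the plan lies on the constraint boundary (Theorem~\ref{thm:lower}).
Second, we construct a speed-limited filter that attains it to leading order on any fixed horizon (Theorem~\ref{thm:upper}). For equal population sizes and a fixed failure probability, the optimal margin thus has order
\[
(\log N/N)^{(d+1)/(2d+1)} .
\]
The exponent is $1$ for direct actuation, $2/3$ for leaders and followers, and $3/5$ with one intermediate population. It always exceeds the sampling exponent $1/2$.
Finally, for the leader-follower model of \citet{source}, we prove the required nondegeneracy. Around stationary densities, we extend the optimal guarantee to subexponentially long horizons (Theorem~\ref{thm:long}).

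Several ingredients are classical. The exponent $2/3$ is that of Brownian motion against a parabola \citep{groeneboom}. Certifying safety through a full-effort manoeuvre is the idea behind backup CBFs \citep{chen}. The lower bound uses the change of measure of large-deviation theory \citep{fw}, and the upper bound uses synchronous coupling \citep{sznitman}. The long-horizon proof restarts a comparison on successive time blocks, as do \citet{kalise}. It also uses relative entropy for a moment-constrained Fokker--Planck equation, in the spirit of \citet{eberle}.

\section{Mathematical preliminaries}
The domain $\Omega$ is a flat torus, $W_1$ is the Wasserstein distance on it, and $*$ is periodic convolution. Constants $c,C>0$ do not depend on the population sizes or on the small parameters chosen in a proof. Primed constants may depend on those parameters. Terms $o(1)$ vanish in the large-population limit, uniformly in time, with the small parameters fixed. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

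A \emph{polynomial functional} of probability measures $\mu=(\mu_1,\dots,\mu_P)$ is a finite sum of integrals of smooth functions against products of the $\mu_j$. Its first variation in $\mu_j$ is denoted by $\partial_jF(\mu)(x)$. Both $F$ and the spatial derivatives of $\partial_jF$ are bounded and $W_1$-Lipschitz in $\mu$.

\emph{Concentration.} We use two standard facts.

(F1) A continuous martingale with $M(0)=0$ and $\langle M\rangle_\infty\le v$ satisfies $\PP(\sup M\ge x)\le e^{-x^2/(2v)}$. The same holds conditionally on the initial $\sigma$-field \citep{revuz}.

(F2) Let $\tilde\mu_t$ be the empirical measure of $n$ independent diffusions on $\Omega$. Suppose they have deterministic initial points, a common constant diffusivity, and a common bounded deterministic drift that is Lipschitz in space. For fixed $T,\beta>0$ and large $n$, uniformly in the initial points,
\[
\PP\Big(\sup_{t\le T}W_1(\tilde\mu_t,\EE\tilde\mu_t)>\beta\Big)\le e^{-c'n}.
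\]
Indeed, finite nets of times and of Lipschitz test functions show that the expected supremum tends to zero. Changing one path changes the supremum by $O(1/n)$, so the bounded-differences inequality \citep{mcdiarmid} applies.

\section{Mathematical modeling and problem statement}
\label{sec:model}
Population $j\in\{1,\dots,P\}$ has $N_j$ agents, diffusivity $D_j\ge0$, and empirical probability measure $\mu_j$. Only population $a$ is actuated:
\begin{equation}
\begin{aligned}
\mathrm dX_{j,i}&=\big[v_j(X_{j,i},\mu)+\one_{j=a}u_i\big]\dd t+\sqrt{2D_j}\dd B_{j,i},\\
v_j(x,\mu)&=b_j(x)+\textstyle\sum_l(g_{jl}*\mu_l)(x).
\end{aligned}
\label{eq:model}
\end{equation}
The fields $b_j,g_{jl}$ are smooth, and the $B_{j,i}$ are independent Brownian motions for a filtration $(\mathcal F_t)$. A control is \emph{admissible} if it is progressively measurable and $|u_i|\le U$ for all $i$. For a vector field $\Psi$, we write
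\[
\langle\Psi,u\rangle=N_a^{-1}\textstyle\sum_i\Psi(X_{a,i})\cdot u_i .
\]

The population to be kept safe is $s$, with $D_s>0$. Its safety functional is
\[
H(t)=\varepsilon(t)-\int_\Omega\varphi\dd\mu_s(t).
\]
Here $\varphi$ and $\varepsilon$ are smooth and bounded, with bounded derivatives. The kernel-weighted overlap of \citet{source} corresponds to taking for $\varphi$ a Gaussian smoothing of the obstacle density.

The interaction graph has an edge from $l$ to $j\ne l$ when $g_{jl}\not\equiv0$. Let $d_j$ be the directed distance from $j$ to $s$. We assume $d_a<\infty$ and set
\[
d=d_a,\qquad r=d+1,\qquad J=\{j:D_j>0,\ d_j\le d\}.
\]
Define $\Phi_s=-\varphi$ and, recursively for $1\le d_l\le d$,
\begin{equation}
\Phi_l(y)=\sum_{j:\,d_j=d_l-1}\int_\Omega g_{jl}(x-y)\cdot\nabla\Phi_j(x)\,\mu_j(\mathrm dx).
\label{eq:Phi}
\end{equation}

A \emph{plan} is a field $\bar u$ together with a weak solution, in probability measures, of
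\[
\partial_t\bar\rho_j+\nabla\cdot\big[\bar\rho_j\big(v_j(\cdot,\bar\rho)+\one_{j=a}\bar u\big)\big]=D_j\Delta\bar\rho_j .
\]
It is defined on a fixed compact interval or on $[0,\infty)$. A bar indicates that $\mu$ is replaced by $\bar\rho$, as in $\bar H$ and $\bar\Phi_j$. When $\bar u$ is applied to the agents, $\bar u_i=\bar u(t,X_{a,i})$. The tracking error is
\[
e_t=\textstyle\sum_jW_1(\mu_j(t),\bar\rho_j(t)).
\]

\subsection{Problem statement}
Let $\mathcal S_t$ be the event that $H\ge0$ throughout $[0,t]$. We are given a horizon $T\ge1$ on which the plan is defined, and a tolerance $p\in(0,1)$. The goal is to track the plan with $\PP(\mathcal S_T)\ge1-p$, keeping the additional margin $H-\bar H$ as small as possible.

We consider a sequence of systems indexed by $N=N_s\to\infty$. The other sizes, $T$ and $p$ may depend on $N$, while the coefficients and the plan are fixed. Put
\[
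\begin{gathered}
N_*=\min_{j:\,D_j>0}N_j,\qquad N_{\rm e}=\min_{j\in J}N_j^{1/(2(d-d_j)+1)},\\
\ell=\log\frac{TN_{\rm e}}{p},\qquad
\tau=\max_{j\in J}\Big(\frac{\ell}{N_j}\Big)^{1/(2(d-d_j)+1)} .
\end{gathered}
\]
We make the following assumptions.

(A1) The field $\bar u$ is uniformly continuous, uniformly Lipschitz in $x$, and satisfies $|\bar u|\le U_0<U$. Moreover, $\bar H\ge0$ and $\bar H(0)>0$.

(A2) For each $j\in J\cup\{a\}$, $\inf_t\int|\nabla\bar\Phi_j|\dd\bar\rho_j>0$.

(A3) The initial positions are deterministic, $e_0\to0$, $N_*\to\infty$, and $\ell=o(N_*)$.

These assumptions give $\ell\to\infty$, $\tau\to0$, and eventually
\begin{equation}
1\le\tau N_{\rm e}\le\ell .
\label{eq:tauN}
\end{equation}
They allow a fixed number of noiseless leaders, with $\bar\rho_a$ atomic.

\section{Graph-induced safety margins}
Define the noise intensities and the unused control authority by
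\[
\begin{aligned}
\sigma_j^2(t)&=2D_j\int|\nabla\bar\Phi_j|^2\dd\bar\rho_j,\\
A(t)&=\int\big(U|\nabla\bar\Phi_a|-\nabla\bar\Phi_a\cdot\bar u\big)\dd\bar\rho_a .
\end{aligned}
\]
By (A1)--(A2), $A$ and the $\sigma_j$, $j\in J$, are uniformly continuous and lie between positive constants.

\begin{defn}[Critical margin]
The critical margin is
\begin{equation}
m_N(t)=\sup_{\theta\ge0}\Big\{\sqrt{2\ell\,\Sigma_t(\theta)}-A(t)\frac{\theta^{d+1}}{(d+1)!}\Big\},
\label{eq:margin}
\end{equation}
where
\[
\Sigma_t(\theta)=\sum_{j\in J}\frac{\sigma_j^2(t)\,\theta^{2d_j+1}}{(2d_j+1)(d_j!)^2N_j}.
\]
\end{defn}

The first term in \eqref{eq:margin} is the size of a fluctuation that has probability about $e^{-\ell}$ over a time $\theta$. The second is what full speed can recover in the same time.

For $q=(q_0,\dots,q_d)\ge0$ and $A>0$, let
\[
\begin{aligned}
V_q(\theta)&=\sum_{k=0}^d\frac{q_k\theta^{2k+1}}{(2k+1)(k!)^2},\\
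\mm(q,A)&=\sup_{\theta\ge0}\Big\{\sqrt{2V_q(\theta)}-A\theta^r/r!\Big\}.
\end{aligned}
\]
The function $\mm$ is continuous, and it is positive for $q\ne0$. Its maximizers stay in a compact subset of $(0,\infty)$ when $(q,A)$ ranges over a compact set on which $q\ne0$. Set
\[
\omega_j=\frac{\ell}{N_j\tau^{2(d-d_j)+1}},\qquad q_k(t)=\sum_{j\in J:\,d_j=k}\omega_j\sigma_j^2(t).
\]
Since $\max_{j\in J}\omega_j=1$, we have $c\le|q|\le C$, and $q$ is uniformly continuous, uniformly in $N$. Rescaling $\theta$ gives
\begin{equation}
m_N(t)=\tau^r\,\mm(q(t),A(t)),\qquad c\tau^r\le m_N\le C\tau^r.
\label{eq:scale}
\end{equation}

We first extend the relative-degree theorem of \citet{source} to finite populations, and locate the noise of each population.

\begin{lem}[Stochastic normal form]
\label{lem:normal}
Assume (A1)--(A3). There are smooth functions $Z_0=H,Z_1,\dots,Z_r$ of time and positions with the following properties under every admissible control.

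(i) For continuous martingales $M_0,\dots,M_d$ starting at zero,
\[
\begin{aligned}
\mathrm dZ_k&=Z_{k+1}\dd t+\mathrm dM_k\qquad(k<d),\\
\mathrm dZ_d&=\big(Z_r+\langle\nabla\Phi_a,u\rangle\big)\dd t+\mathrm dM_d .
\end{aligned}
\]

(ii) The differences $Z_k-\bar H^{(k)}$, $k\le d$, and $Z_r+\langle\nabla\Phi_a,\bar u\rangle-\bar H^{(r)}$ are at most $C(e_t+1/N_*)$ in absolute value.

(iii) The vector martingale $\hat M_k(t)=\tau^{k-r}M_k(\tau t)$ satisfies
\[
\Big\|\ell\,\frac{\mathrm d\langle\hat M\rangle}{\mathrm dt}-\operatorname{diag}q(\tau t)\Big\|\le C(e_{\tau t}+\tau).
\]
\end{lem}

\begin{pf}
For a polynomial functional $F$ evaluated at the empirical measures, the gradient in $X_{j,i}$ is $N_j^{-1}\nabla\partial_jF(X_{j,i})$. The uncontrolled generator of \eqref{eq:model} therefore acts as $\mathcal L+\sum_j(D_j/N_j)\mathcal Q_j$, where
\[
\begin{aligned}
\mathcal LF&=\textstyle\sum_j\int(v_j\cdot\nabla+D_j\Delta)\partial_jF\dd\mu_j,\\
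\mathcal Q_jF&=\textstyle\int(\nabla_x\cdot\nabla_y\,\partial_j^2F)(x,x)\,\mu_j(\mathrm dx).
\end{aligned}
\]
Let $Z_{k+1}$ be the image of $Z_k$ under $\partial_t$ plus this generator. Then $Z_k$ is $\varepsilon^{(k)}$ plus a polynomial functional, and it differs from $(\partial_t+\mathcal L)^kH$ by $O(1/N_*)$.

We claim that $Z_k$ involves only populations with $d_j\le k$, and that $\partial_jZ_k=\Phi_j$ when $d_j=k\le d$. This is clear for $k=0$. The operators $\mathcal Q_j$ introduce no new population. A population $l$ with $d_l>k$ enters $\mathcal LZ_k$ only through a drift $v_j$ with $d_j=k$. In that case $d_l=k+1$ and the first variation is \eqref{eq:Phi}, which proves the claim.

It\^o's formula now gives (i), with
\begin{equation}
\mathrm dM_k=\sum_{j\in J:\,d_j\le k}\frac{\sqrt{2D_j}}{N_j}\sum_i\nabla\partial_jZ_k(X_{j,i})\cdot\mathrm dB_{j,i}.
\label{eq:M}
\end{equation}
The same differentiation along the plan, without the $\mathcal Q_j$, gives the derivatives of $\bar H$. Lipschitz continuity then yields (ii). Finally, the $(k,l)$ entry of $\ell\,\mathrm d\langle\hat M\rangle/\mathrm dt$ is
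\[
\sum_{j\in J:\,d_j\le\min(k,l)}2D_j\,\omega_j\,\tau^{k+l-2d_j}\int\nabla\partial_jZ_k\cdot\nabla\partial_jZ_l\dd\mu_j .
\]
Each term is $O(\tau)$ unless $k=l=d_j$, which proves (iii). \qed
\end{pf}

\subsection{A lower bound for all causal controllers}

\begin{thm}[Necessity of the critical margin]
\label{thm:lower}
Assume (A1)--(A3). Consider any admissible controls such that
\[
\PP(\mathcal S_T)\ge1-p,\qquad\frac1T\,\EE\int_0^Te_t\dd t\to0 .
\]
If $\bar H=0$ on an interval $I\subset[0,T]$, which may depend on $N$, then
\begin{equation}
\EE\Big[\one_{\mathcal S_T}\Big(\int_I(m_N-H)\dd t\Big)_+\Big]=o(T\tau^r).
\label{eq:lower}
\end{equation}
In particular, suppose $|I|\ge cT$ and fix $\eta>0$. The probability that a run is safe and satisfies $\int_IH\le(1-\eta)\int_Im_N$ tends to zero.
\end{thm}

\begin{pf}
Fix a small $\eta>0$. By uniform continuity, there is $h\in(0,\eta]$, independent of $N$, with the following property. On each interval of length at most $2h$, some constant $\theta\in[c,C]$ satisfies
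\[
\mathfrak b(t):=\sqrt{2V_{q(t)}(\theta)}-A(t)\theta^r/r!\ \ge\ \mm(q(t),A(t))-\eta .
\]
If $|I|<h$, the left side of \eqref{eq:lower} is at most $C\eta\tau^r$. Otherwise, divide $I$ into pieces with lengths in $[h,2h]$, each with its own $\theta$. Choose a smooth $\psi:I\to[0,1]$ that equals $1$ outside a set of measure $\eta|I|$ and vanishes within distance $c'$ of the ends of the pieces. Its derivatives up to order $d$ can be bounded by $C'$. For $t\in\operatorname{supp}\psi$ and large $N$, the time $t^+=t+\theta\tau$ lies in the same piece as $t$. Put
\[
\begin{aligned}
\Pi_t&=\tau^{-r}\sum_{k=0}^dZ_k(t)\frac{(\theta\tau)^k}{k!},\\
Y_t&=\tau^{-r}\sum_{k=0}^d\int_t^{t^+}\frac{(t^+-v)^k}{k!}\dd M_k(v).
\end{aligned}
\]
Let $\langle Y_t\rangle$ be the total quadratic variation of this stochastic integral. It is at most $C/\ell$ by Lemma~\ref{lem:normal}(iii). On $I$ we have $\bar H^{(r)}=0$, so Lemma~\ref{lem:normal}(ii) and the speed limit give
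\[
Z_r+\langle\nabla\Phi_a,u\rangle\le A+C(e+1/N_*).
\]
Integrating the normal form yields
\begin{equation}
\frac{H(t^+)}{\tau^r}\le\Pi_t+Y_t+A(t)\frac{\theta^r}{r!}+C\sup_{[t,t^+]}e+o(1).
\label{eq:taylor}
\end{equation}

\emph{Step 1: the prediction $\Pi_t$ is rarely small.}
Choose $\varrho_N\to0$ such that $\int_0^T\PP(e_t>\varrho_N)\dd t=o(T)$, and let
\[
E_t=\mathcal S_t\cap\{e_t\le\varrho_N\}\cap\{\Pi_t\le\mathfrak b(t)-\eta\}\in\mathcal F_t .
\]
Write $V=V_{q(t)}(\theta)$, so that $c\le V\le C$. Fix $\kappa\in(0,1)$, independent of $t$ and $N$, with $(1-\kappa)\sqrt{2V}\le\eta/2$. With $\lambda=\kappa\sqrt{2/V}$, define
\[
\frac{\mathrm d\mathbb Q}{\mathrm d\PP}=\exp\Big(-\lambda\ell Y_t-\tfrac12\lambda^2\ell^2\langle Y_t\rangle\Big).
\]
The two measures agree on $\mathcal F_t$. By Girsanov's theorem and \eqref{eq:M}, under $\mathbb Q$ each agent of population $j\in J$ gains on $[t,t^+]$ a drift of size at most
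\[
C\ell\,\tau^{d_j-r}/N_j=C\omega_j\tau^{d-d_j}\le C .
\]
All drifts are therefore bounded, and $\EE_{\mathbb Q}\sup_{v\in[t,t^+]}|e_v-e_t|\le C\sqrt\tau$.

Lemma~\ref{lem:normal}(iii) now shows that $\ell\langle Y_t\rangle-V\to0$ in $\mathbb Q$-probability on $E_t$. Also, $Y_t+\lambda\ell\langle Y_t\rangle$ has $\mathbb Q$-mean zero and variance at most $C/\ell$. Consequently, on $E_t$, in $\mathbb Q$-probability and uniformly in $t$,
\[
Y_t+\kappa\sqrt{2V}\to0,\qquad\frac1\ell\log\frac{\mathrm d\mathbb Q}{\mathrm d\PP}\to\kappa^2 .
\]
By \eqref{eq:taylor}, both $H(t^+)<0$ and $\mathrm d\mathbb Q/\mathrm d\PP\le e^{\kappa\ell}$ hold on $E_t$, outside an event of $\mathbb Q$-probability $o(1)$. Thus
\[
\PP(E_t)=\mathbb Q(E_t)\le e^{\kappa\ell}\,\PP(\mathcal S_t\setminus\mathcal S_{t^+})+o(1).
\]
A run has at most one first failure time, so $\int\psi\,\PP(\mathcal S_t\setminus\mathcal S_{t^+})\dd t\le C\tau p$. By \eqref{eq:tauN}, $\tau p\le T\ell e^{-\ell}$. Since $\kappa<1$, it follows that $\int\psi\,\PP(E_t)\dd t=o(T)$.

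On $\mathcal S_T$, inequality \eqref{eq:taylor} also gives $\mathfrak b-\Pi_t\le C+|Y_t|$. Since $\EE|Y_t|\le C\ell^{-1/2}$, we conclude that
\begin{equation}
\EE\Big[\one_{\mathcal S_T}\int_I\psi\,(\mathfrak b-\Pi_t)_+\dd t\Big]\le\eta T+o(T).
\label{eq:step1}
\end{equation}

\emph{Step 2: the higher derivatives average out.}
On one piece $I'$, repeated integration by parts gives, for $1\le k\le d$,
\[
\begin{aligned}
\int_{I'}\psi Z_k\dd t={}&(-1)^k\int_{I'}\psi^{(k)}H\dd t\\
&+\sum_{l<k}(-1)^{k-l}\int_{I'}\psi^{(k-1-l)}\dd M_l .
\end{aligned}
\]
After multiplication by $\tau^{k-r}$, each stochastic integral has variance at most $C'\tau^{2(k-l)-1}/\ell=o(1)$. On $\mathcal S_T$ we have $H\ge0$, so $|\int_{I'}\psi^{(k)}H|\le C'\int_{I'}H$. Summing over $k$ and over the pieces gives, on $\mathcal S_T$,
\[
\int_I\psi\,\Pi_t\dd t\le(1+C'\tau)\,\tau^{-r}\int_IH\dd t+\mathcal R,
\]
where $\EE|\mathcal R|=o(T)$. Moreover, $\int_I\psi\mathfrak b\ge\tau^{-r}\int_Im_N-C\eta T$. Combining these bounds with \eqref{eq:step1} and dividing by $1+C'\tau$ bounds the left side of \eqref{eq:lower} by $(C\eta+o(1))T\tau^r$. As $\eta$ is arbitrary, \eqref{eq:lower} follows. The last assertion follows from Markov's inequality and \eqref{eq:scale}. \qed
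\end{pf}

\subsection{A safety filter attaining the critical margin}
To match Theorem~\ref{thm:lower}, a controller must use full speed almost from the start of every dangerous fluctuation. It must also return from each such manoeuvre without weakening its protection against the next one. We first build such a controller for the rescaled normal form.

\begin{lem}[Alarm controller]
\label{lem:alarm}
Let $\mathcal K\subset(0,\infty)^{r+1}$ be compact and let $\beta\in(0,1)$. There are positive constants $c',C',R,\epsilon,\ell_0$ with the following property.

Let $\ell\ge\ell_0$ and $S\ge R$. Let $(q,A):[0,S]\to\mathcal K$ be deterministic and continuous, with oscillation at most $\epsilon$ on unit intervals. Let $M$ be a continuous $\mathbb R^r$-valued martingale with $\ell\,\mathrm d\langle M\rangle\preceq\operatorname{diag}q(t)\dd t$. Consider the system
\[
\mathrm dz_k=z_{k+1}\dd t+\mathrm dM_k\ \ (k<d),\qquad\mathrm dz_d=w\dd t+\mathrm dM_d,
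\]
with $z(0)=0$. There is an input $w$ that is determined, on each interval of a fixed time grid, by the earlier path of $M$. There is also an event $\mathcal G$ with $\PP(\mathcal G^c)\le Se^{-(1+c')\ell}$ such that, for all $t\le S$:

(a) on $\mathcal G$, $-\beta\le w\le A+\beta$, and $\int_I|w|\le\beta|I|$ for every interval $I\subset[0,S]$ with $|I|\ge R$;

(b) on $\mathcal G$, $z_0(t)\ge-\mm(q(t),A(t))-\beta$ and $|z(t)|\le C'$;

(c) $\EE[\one_{\mathcal G}|z_0(t)|]\le\beta$.
\end{lem}

\begin{pf}
Here $C$ depends only on $\mathcal K$, $r$ and $\chi$. Let $\mathsf J$ be the upper shift matrix, and put
\[
\Xi(v,t)=\int_v^te^{(t-v')\mathsf J}\dd M(v'),\qquad P_\xi(x)=\sum_{k=0}^d\xi_k\frac{x^k}{k!}.
\]
On a grid $t_i=ih$ with $h\le1$, fact (F1) gives a constant $c_0=c_0(\mathcal K,r)>0$ such that
\begin{equation}
\PP\Big(\sup_{t_i\le t\le t_{i+1}}|\Xi(t_i,t)|>x\,\Big|\,\mathcal F_{t_i}\Big)\le2r\,e^{-c_0x^2\ell/h}.
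\label{eq:block}
\end{equation}
Take a small $\gamma\in(0,1)$, let $A_{\min}$ be the least value of $A$ on $\mathcal K$, and set
\[
\begin{gathered}
h=\min(\gamma,c_0\gamma^2/2),\qquad n_0=\lceil2/(c_0\gamma^2h)\rceil,\\
K=1+3\cdot2^r\,d!\,n_0/A_{\min},\qquad R=n_0K/\gamma .
\end{gathered}
\]
Choose $\epsilon\le\gamma$ so that, on intervals of length $2R$, $A$ varies by at most $\gamma$ and each $q_k$ varies by at most a factor $1+\gamma$.

\emph{Construction.}
Let $\xi^i=\Xi(t_{i-1},t_i)$. Call $t_i$ \emph{loud} if $|\xi^i|>\gamma h$, and \emph{quiet} otherwise. Set $R_i=R$ at loud times and $R_i=1$ at quiet times. Each loud time raises an alarm of duration $K$, so the alarm set is
\[
\mathcal A=\bigcup_{t_i\ \rm loud}[t_i,t_i+K).
\]
For $x\ge0$, let $\pi_i(x)=\chi(x/R_i)P_{\xi^i}(x)$ and $\kappa(x)=\chi(x/R)x^d/d!$. For $t\in[t_n,t_{n+1})$, define
\[
\begin{aligned}
w(t)={}&A(t)\one_{\mathcal A}(t)+\sum_{i\le n}\pi_i^{(r)}(t-t_i)\\
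&+\int_0^tA(v)\one_{\mathcal A}(v)\,\kappa^{(r)}(t-v)\dd v .
\end{aligned}
\]
Since $\chi=1$ near zero, variation of constants gives, for $k\le d$,
\begin{equation}
\begin{aligned}
z_k(t)={}&\Xi_k(t_n,t)+\sum_{i\le n}\pi_i^{(k)}(t-t_i)\\
&+\int_0^tA(v)\one_{\mathcal A}(v)\,\kappa^{(k)}(t-v)\dd v .
\end{aligned}
\label{eq:z}
\end{equation}
Thus quiet increments are cancelled quickly, while loud increments and the responses to alarms are withdrawn slowly.

\emph{The event $\mathcal G$.} We require three conditions on $[0,S]$.

(G1) $|\Xi(t_i,t)|\le\gamma$ for all $i$ and all $t\in[t_i,t_{i+1}]$.

(G2) Every closed interval of length $2R$ contains fewer than $n_0$ loud times.

(G3) For all grid times with $0<x=t_n-t_l\le2R$,
\[
\begin{gathered}
\Xi_0(t_l,t_n)\ge-(1+\gamma)\sqrt{2V_{q(t_n)}(x)},\\
|\Xi(t_l,t_n)|\le C(1+x^r).
\end{gathered}
\]

By \eqref{eq:block}, a given block violates (G1) with probability at most $2re^{-2\ell}$. By successive conditioning, $n_0$ given times are all loud with probability at most $(2r)^{n_0}e^{-2\ell}$. The integral $\Xi_0(t_l,t_n)$ has quadratic variation at most $(1+\gamma)V_{q(t_n)}(x)/\ell$. Hence the first bound in (G3) fails with probability at most $e^{-(1+\gamma)\ell}$. Every component of $\Xi(t_l,t_n)$ has quadratic variation $O((1+x^r)^2/\ell)$. For a suitable $C$, the second bound therefore fails with probability at most $2re^{-2\ell}$. There are at most $C'S$ such events, so $\PP(\mathcal G^c)\le Se^{-(1+\gamma/2)\ell}$ for large $\ell$. From now on we work on $\mathcal G$.

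\emph{Proof of (a) and (c).}
At any time, at most $3/h$ quiet terms are nonzero. Each is $O(\gamma h)$, together with its derivatives up to order $r$. They thus contribute $O(\gamma)$ to $w$ and to $z$.

The functions $\kappa^{(r)}$ and $\pi_i^{(r)}$, for loud $t_i$, are supported in $[R,2R]$ and bounded by $C/R$. By (G2), the set $\mathcal A$ occupies at most $n_0K=\gamma R$ of any interval of length $R$. Hence $|w-A\one_{\mathcal A}|\le C\gamma$, and (a) follows for small $\gamma$.

Formula \eqref{eq:z} also gives $|z|\le C'$. Moreover, $|z_0(t)|\le C\gamma$ unless $[t-2R,t]$ contains a loud time. By \eqref{eq:block}, the probability of this exception tends to zero as $\ell\to\infty$. This proves (c).

\emph{Proof of (b).}
If $t\in\mathcal A$, let $t_*$ be the left end of the component of $\mathcal A$ containing $t$. Otherwise let $t_*=t$. Then $\theta:=t-t_*<R$.

We first show that earlier alarms do no harm. A loud time $t_l<t_*$ satisfies $t_l+K\le t_*$, so $x=t-t_l\ge K\ge1$. By (G1),
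\[
|\pi_l(x)|\le3\chi(x/R)x^d .
\]
For $v\in[t_l,t_l+K/2]$ we have $x/2\le t-v\le x$. Since $\chi$ is nonincreasing,
\[
\begin{aligned}
\int_0^{t_*}A\one_{\mathcal A}\,\kappa(t-v)\dd v&\ge\frac{A_{\min}K}{2^r\,d!}\,\chi(x/R)x^d\\
&\ge n_0|\pi_l(x)|.
\end{aligned}
\]
Fewer than $n_0$ of these terms $\pi_l$ are nonzero. Their sum plus the integral over $[0,t_*]$ is therefore nonnegative. If $t\notin\mathcal A$, this gives $z_0(t)\ge-C\gamma$, which suffices.

Now let $t\in\mathcal A$, and write $t_*=t_i$. The integral over $[t_*,t]$ in \eqref{eq:z} is at least $(A(t)-\gamma)\theta^r/r!$. The remaining loud terms have cutoff equal to one, so their sum is
\[
P_{\Xi(t_{i-1},t_n)}(t-t_n)-\sum_{i\le l\le n,\ t_l\ \rm quiet}P_{\xi^l}(t-t_l).
\]
The quiet sum has at most $1+\theta/h$ terms, each $O(\gamma h(1+\theta)^d)$. It is thus $O(\gamma(1+\theta^r))$. We bound the first term by (G3), using $t-t_n\le\gamma$ and $t_n-t_{i-1}\le\theta+\gamma$. Altogether,
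\[
\begin{aligned}
z_0(t)\ge{}&A(t)\frac{\theta^r}{r!}-(1+\gamma)\sqrt{2V_{q(t_n)}(\theta+\gamma)}\\
&-C\gamma(1+\theta^r).
\end{aligned}
\]
The square root grows no faster than $\theta^{r-1/2}$. For small $\gamma$, the infimum of the right side over $\theta\ge0$ is therefore attained in a fixed bounded interval. It converges to $-\mm(q(t),A(t))$ as $\gamma\to0$, uniformly on $\mathcal K$. Taking $\gamma$ small completes the proof. \qed
\end{pf}

\begin{thm}[Sufficiency of the critical margin]
\label{thm:upper}
Assume (A1)--(A3) with $T$ fixed, and fix $t_0\in(0,T)$ such that $\bar H>0$ on $[0,t_0]$. There are admissible controls, depending only on the history of the positions, and events $\mathcal G_N$ with $\PP(\mathcal G_N^c)=o(p)$ such that:

(i) on $\mathcal G_N$, $H\ge0$ throughout $[0,T]$ and $\sup_{t\le T}e_t\le o(1)$;

(ii) $\displaystyle\sup_{t_0\le t\le T}\EE\big[\one_{\mathcal G_N}|H(t)-\bar H(t)-m_N(t)|\big]=o(\tau^r)$.

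In particular, $(H(t)-\bar H(t))/m_N(t)\to1$ in probability for $t\ge t_0$, and these controls attain the bound of Theorem~\ref{thm:lower}.
\end{thm}

\begin{pf}
We choose small parameters $\eta$, $\varrho$, $\beta$ in this order, each small relative to the previous one.

\emph{Reference.}
By mollification, there is a function $\tilde\mm$, with derivatives up to order $r$ bounded by $C'$, such that
\[
\eta\le\tilde\mm(t)-\mm(q(t)+\eta,A(t)-\eta)\le2\eta .
\]
Here $\eta$ is added to every component of $q$. Set
\[
H^\star(t)=\bar H(t)+\tau^r\tilde\mm(t)+\chi(2t/t_0)P(t),
\]
where the polynomial $P$, of degree at most $d$, is chosen so that $H^{\star(k)}(0)=Z_k(0)$ for $k\le d$. By Lemma~\ref{lem:normal}(ii), $H^\star-\bar H$ and its first $r$ derivatives are $o(1)$.

Let $\zeta$ be the first time that $e_t$ reaches $\varrho$. By Lemma~\ref{lem:normal}(iii), for large $N$ we can apply Lemma~\ref{lem:alarm} to $\hat M$ stopped at $\zeta/\tau$. We use $S=T/\tau$ and the coefficients $(q(\tau\,\cdot)+\eta,\,A(\tau\,\cdot)-\eta)$. This gives an input $w$, a state $z$ and an event $\mathcal G$. By \eqref{eq:tauN},
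\[
\PP(\mathcal G^c)\le TN_{\rm e}\,e^{-(1+c')\ell}=pe^{-c'\ell}.
\]

\emph{Filter.}
Before $\zeta$, apply
\[
u_i=\bar u_i+\lambda(\hat u_i-\bar u_i),\qquad
\hat u_i=\frac{U\,\nabla\Phi_a(X_{a,i})}{\sqrt{|\nabla\Phi_a(X_{a,i})|^2+\varrho^2}} .
\]
The scalar $\lambda$ is obtained by solving the affine constraint
\begin{equation}
Z_r+\langle\nabla\Phi_a,u\rangle=H^{\star(r)}(t)+w(t/\tau)
\label{eq:filter}
\end{equation}
and clipping the solution to $[-(U-U_0)/(2U),1]$. The clipping ensures $|u_i|\le U$. After $\zeta$, set $u=0$.

The coefficient of $\lambda$ in \eqref{eq:filter} is at least $A(t)-C\varrho>0$. The martingales $M_k$ can be recovered from past positions and inputs through Lemma~\ref{lem:normal}(i). On each grid interval, $w$ is already known and the feedback is Lipschitz in the positions until $\zeta$. The closed loop therefore has a unique strong solution.

By Lemma~\ref{lem:normal}(ii), equation \eqref{eq:filter} reads
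\[
\lambda\langle\nabla\Phi_a,\hat u-\bar u\rangle=w+O(e_t)+o(1).
\]
On $\mathcal G$ we have $-\beta\le w\le A-\eta+\beta$, so no clipping occurs before $\zeta$. On $\mathcal G$ and up to $\zeta$, it follows that
\begin{equation}
\begin{gathered}
Z_k(t)-H^{\star(k)}(t)=\tau^{r-k}z_k(t/\tau)\quad(k\le d),\\
|\lambda|\le C\big(|w(t/\tau)|+e_t\big)+o(1).
\end{gathered}
\label{eq:exact}
\end{equation}

\emph{Tracking.}
Let $\tilde X_{j,i}$ have the same initial point and Brownian motion as $X_{j,i}$, but the deterministic drift $v_j(\cdot,\bar\rho)+\one_{j=a}\bar u$. Let $\tilde e$ be the supremum over $[0,T]$ of the tracking error of these copies. Their mean empirical measures are within $Ce_0$ of $\bar\rho$, and the noiseless ones are deterministic. By (F2) and (A3),
\[
\PP(\tilde e>\beta)\le Ce^{-c'N_*}=o(p).
\]
Let $\mathcal G_N=\mathcal G\cap\{\tilde e\le\beta\}$, and define
\[
\Gamma(t)=\textstyle\sum_jN_j^{-1}\sum_i|X_{j,i}-\tilde X_{j,i}|
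\]
using continuous lifts of the paths. Then $e_t\le\Gamma(t)+\tilde e$. On $\mathcal G_N$ and up to $\zeta$, \eqref{eq:exact} gives
\[
\Gamma(t)\le C\int_0^t\big(\Gamma(v)+\beta+|w(v/\tau)|+o(1)\big)\dd v .
\]
Gr\"onwall's inequality and Lemma~\ref{lem:alarm}(a) yield $e_t\le C\beta+o(1)$, where $C$ now depends on $T$. This is less than $\varrho$, so $\zeta>T$ on $\mathcal G_N$.

\emph{Safety and margin.}
On $\mathcal G_N$, equation \eqref{eq:exact} gives $H=\bar H+o(1)>0$ on $[0,t_0]$. For $t\ge t_0$,
\[
H(t)-\bar H(t)=\tau^r\big(\tilde\mm(t)+z_0(t/\tau)\big).
\]
This is nonnegative by Lemma~\ref{lem:alarm}(b). By Lemma~\ref{lem:alarm}(c), the expectation in (ii) is at most
\[
\tau^r\big(\beta+\sup_t|\tilde\mm-\mm(q,A)|\big).
\]
The factor in parentheses tends to zero with $\eta$. A diagonal choice, in which the parameters tend to zero slowly with $N$, proves the theorem. \qed
\end{pf}

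\begin{cor}[Graph-distance law]
\label{cor:law}
Under (A1)--(A3), the critical margin has order
\[
\max_{j\in J}\,(\ell/N_j)^{(d+1)/(2(d-d_j)+1)} .
\]
If $N_j\ge cN$ for all $j\in J$, then $\ell=\log(TN^{1/(2d+1)}/p)$ for large $N$, and uniformly in time
\begin{equation}
m_N\sim\frac{(2d+1)A}{(d+1)!}\left(\frac{(d!)^2\sigma_s^2}{2A^2}\,\frac{\ell}{N}\right)^{\frac{d+1}{2d+1}} .
\label{eq:law}
\end{equation}
If $J=\{s\}$, then \eqref{eq:law} is an equality.
\end{cor}

\begin{pf}
The first assertion is \eqref{eq:scale}. If $N_j\ge cN$ for all $j\in J$, then eventually $\omega_s=1$ and $\omega_j\le C\tau^{2d_j}\to0$ for $j\ne s$. By continuity of $\mm$, only population $s$ contributes at leading order. Its contribution to \eqref{eq:margin} is maximized at $\theta^{2d+1}=(d!)^2\sigma_s^2\ell/(2A^2N)$, with value $(2d+1)A\theta^{d+1}/(d+1)!$. \qed
\end{pf}

\begin{rem}[Sizes of the other populations]
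For $d=1$, the noise of $N_F$ followers requires a margin of order $(\ell/N_F)^{2/3}$. The noise of $N_L$ diffusive leaders requires one of order $(\ell/N_L)^2$. At fixed total interaction strength, leader noise is therefore negligible once $N_L\gg\ell^{2/3}N_F^{1/3}$.
\end{rem}

\begin{rem}[Relation to barrier filters]
The control enters \eqref{eq:filter} through $\mu_a\nabla\Phi_a$, the empirical version of the coefficient $\boldsymbol\Psi_d$ of \citet{source}. Optimality comes from the right-hand side, where the alarm input replaces the class-$\mathcal K$ terms. Any further $W_1$-continuous constraint that the plan satisfies with uniform slack also holds on $\mathcal G_N$ for large $N$.
\end{rem}

\section{Safety margins for the leader-follower model}
We now consider the model of \citet{source}, with $a=L$, $s=F$ and $d=1$:
\begin{equation}
\dot x_i=u_i,\qquad\mathrm dX_i=(g*\mu_L)(X_i)\dd t+\sqrt{2D}\dd B_i .
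\label{eq:LF}
\end{equation}
Here $x_i$ are the leaders and $X_i$ the followers. The kernel is $g=-\nabla G$, where $G$ is the periodization of
\[
M_LL_r\exp\Big(-\sqrt{|x|^2+\eta_0^2}\,\big/L_r\Big)
\]
and $M_L,L_r,\eta_0>0$ are fixed. The function $\varphi$ is a nonconstant periodic Gaussian smoothing of the obstacle density, and is thus real analytic. Formula \eqref{eq:Phi} gives
\[
\Phi_L=-G*\nabla\cdot(\mu_F\nabla\varphi).
\]

\subsection{Nondegeneracy}

\begin{prop}[Automatic nondegeneracy]
\label{prop:nondeg}
Let $\bar\rho_L$ and $\bar\rho_F$ be absolutely continuous.

(i) Both $\int|\nabla\varphi|\dd\bar\rho_F$ and $\int|\nabla\bar\Phi_L|\dd\bar\rho_L$ are positive. Hence (A2) holds for every plan on a compact interval that satisfies (A1) and starts from densities.

(ii) For every $\delta>0$ there is a smooth field $\xi$ such that
\[
\Theta(x)=-\int\nabla G(x-y)\cdot\xi(y)\,\bar\rho_L(\mathrm dy)
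\]
satisfies $\|\nabla\Theta-\nabla\varphi\|_\infty\le\delta$.
\end{prop}

\begin{pf}
The profile defining $G$ extends holomorphically to a complex strip, where it decays exponentially. Thus $G$ is real analytic. The function $y\mapsto e^{-\sqrt y/L_r}$ is completely monotone, so the profile is a positive mixture of Gaussians. All Fourier coefficients of $G$ are therefore positive.

Suppose that a distribution $\Lambda$ of mean zero satisfies $\nabla(G*\Lambda)=0$ $\bar\rho_L$-almost everywhere. A real analytic function that vanishes on a set of positive measure vanishes identically. Hence $G*\Lambda$ is constant, and so $\Lambda=0$.

For (i), analyticity gives $\nabla\varphi\ne0$ almost everywhere. The distribution $\Lambda=\nabla\cdot(\bar\rho_F\nabla\varphi)$ is nonzero, because its value on $\varphi$ is $-\int|\nabla\varphi|^2\dd\bar\rho_F$. Thus $\int|\nabla\bar\Phi_L|\dd\bar\rho_L>0$. Absolute continuity persists along a plan, and both integrals are continuous in time.

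For (ii), suppose that a vector measure annihilates every field $\nabla\Theta$. Its divergence $\Lambda$ then satisfies $\nabla(G*\Lambda)=0$ $\bar\rho_L$-almost everywhere. Hence $\Lambda=0$, and the measure also annihilates $\nabla\varphi$. The Hahn--Banach theorem gives (ii). \qed
\end{pf}

\subsection{Safety over long horizons}
Only the tracking step of Theorem~\ref{thm:upper} required a fixed horizon. To remove this restriction, we must prevent the rest of the follower density from drifting while $H$ is held near zero. Proposition~\ref{prop:nondeg}(ii) supplies a leader displacement that does so.

\begin{thm}[Optimal margin over long horizons]
\label{thm:long}
In model \eqref{eq:LF}, let $\bar\rho_L$ be any density. Let $\bar V=G*\bar\rho_L$, $\bar\rho_F\propto e^{-\bar V/D}$ and $\bar u=0$. Suppose that $\varepsilon(t)\ge\int\varphi\dd\bar\rho_F$, with strict inequality at $t=0$ and equality for $t\ge1/2$. Suppose also that the initial positions are deterministic, $e_0\to0$, $T\ge1$, and
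\[
\log(T/p)=o(N_F).
\]
Then the conclusions of both Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} hold, with
\begin{equation}
m_N=\frac32\,\frac{\big(D\int|\nabla\varphi|^2\dd\bar\rho_F\big)^{2/3}}{\big(U\int|\nabla\bar\Phi_L|\dd\bar\rho_L\big)^{1/3}}
\left(\frac{\log(TN_F^{1/3}/p)}{N_F}\right)^{2/3}\!.
\label{eq:LFmargin}
\end{equation}
\end{thm}

\begin{pf}
The plan is stationary, and (A1)--(A3) hold by Proposition~\ref{prop:nondeg}(i). Theorem~\ref{thm:lower} applies as stated, and \eqref{eq:LFmargin} follows from Corollary~\ref{cor:law}. It remains to construct the filter.

Fix $\xi$ as in Proposition~\ref{prop:nondeg}(ii), for a small $\delta$ that depends only on $\bar V$, $\varphi$ and $D$. Constants $C$ may depend on $\xi$, but not on $T$. Choose $\eta,\varrho,\beta$, $H^\star$ and $\hat u$ as in the proof of Theorem~\ref{thm:upper}.

\emph{Filter.}
Write $x_i^0=x_i(0)$. Introduce a scalar state $\alpha$, with $\alpha(0)=0$, and set
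\[
\dot\alpha=-\alpha+\nu,\qquad u_i^0=-(x_i-x_i^0)+\nu\,\xi(x_i^0).
\]
The scalar $\nu$ is determined by $Z_2+\langle\nabla\Phi_L,u^0\rangle=\ddot H^\star$. Let $\zeta$ now be the first time that
\[
e_t+|\alpha|+\max_i|x_i-x_i^0|
\]
reaches $\varrho$. Before $\zeta$, the coefficient of $\nu$ in its defining equation is
\[
\int\nabla\Theta\cdot\nabla\varphi\dd\bar\rho_F+O(\varrho)+o(1)\ge c .
\]
Lemma~\ref{lem:normal}(ii) then gives $|\nu|+|u_i^0|\le C\varrho$ for large $N$.

Define $w$ and $\mathcal G$ as before, with this $\zeta$. Apply $u=u^0+\lambda(\hat u-u^0)$, where $\lambda$ solves \eqref{eq:filter} and is clipped to $[-1/4,1]$. Set $u=0$ after $\zeta$. This control is admissible and, as before, no clipping occurs on $\mathcal G$. On $\mathcal G$ and up to $\zeta$, the first line of \eqref{eq:exact} holds, and now $|\lambda|\le C|w|$. It suffices to prove that $\zeta>T$ outside an event of probability $o(p)$. The last step of the proof of Theorem~\ref{thm:upper} then applies unchanged.

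\emph{Leaders.}
The residual $y_i=x_i-x_i^0-\alpha\xi(x_i^0)$ satisfies
\[
\dot y_i=-y_i+\lambda(\hat u_i-u_i^0),\qquad y_i(0)=0 .
\]
By Lemma~\ref{lem:alarm}(a), the integral of $|\lambda|$ over any unit interval before $\zeta$ is at most $C\beta$. Hence $|y_i|\le C\beta$. Expanding the follower drift $v=g*\mu_L$ about the points $x_i^0$ gives
\begin{equation}
v=-\nabla\bar V-\alpha\nabla\varphi+f,\qquad\|f\|_\infty\le2\delta|\alpha|+C\beta .
\label{eq:drift}
\end{equation}
Here we used $C\alpha^2\le\delta|\alpha|$ for small $\varrho$, and absorbed the initial error $o(1)$ into $C\beta$.

\emph{Sampling error.}
Let $\rho$ solve $\partial_t\rho+\nabla\cdot(\rho v)=D\Delta\rho$ with the realized drift $v$ and $\rho(0)=\bar\rho_F$. We claim that, under any admissible control,
\begin{equation}
\PP\Big(\sup_{t\le T}W_1(\mu_F(t),\rho(t))>\beta\Big)\le C'Te^{-c'N_F}=o(p).
\label{eq:ulln}
\end{equation}
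For drifts bounded by $\|g\|_\infty$, the unit-time transition densities on $\Omega$ have a uniform positive lower bound \citep{aronson}. The flow thus contracts total variation. There is therefore $T_1\ge1$ such that any two solutions with the same drift are within $\beta/2$ in $W_1$ after time $T_1$.

On a window $[kT_1,(k+2)T_1]$, the possible drifts are uniformly bounded and uniformly Lipschitz in $(t,x)$. They admit finite nets in the supremum norm, with sizes independent of $N_F$ and $k$. Conditionally on $\mathcal F_{kT_1}$, apply (F2) to each drift in a fine net, using the actual positions at $kT_1$ and the actual Brownian motions. Gr\"onwall's inequality transfers the estimate to the realized drift. Thus, with probability at least $1-C'e^{-c'N_F}$, $\mu_F$ stays within $\beta/2$ of the solution started from $\mu_F(kT_1)$ throughout the window.

That solution is within $\beta/2$ of $\rho$ on the second half of the window. For $k=0$ this also holds on the first half, because $e_0\to0$. A union bound over the windows proves \eqref{eq:ulln}.

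Let $\mathcal G_N$ be the part of $\mathcal G$ on which the supremum in \eqref{eq:ulln} is at most $\beta$. We work on $\mathcal G_N$, up to time $\zeta$.

\emph{Followers.}
By \eqref{eq:exact} and $|z|\le C'$, both $Z_0-\bar H$ and $Z_1-\dot{\bar H}$ are $o(1)$. Explicitly,
\begin{equation}
\begin{gathered}
\int\varphi\dd(\mu_F-\bar\rho_F)=o(1),\\
\int(D\Delta\varphi+v\cdot\nabla\varphi)\dd\mu_F=o(1).
\end{gathered}
\label{eq:moments}
\end{equation}
Since $W_1(\mu_F,\rho)\le\beta$, it follows that
\[
\Big|\int\varphi\dd(\rho-\bar\rho_F)\Big|+\Big|\frac{\mathrm d}{\mathrm dt}\int\varphi\dd\rho\Big|\le C\beta .
\]
Let $\rho^\alpha\propto\bar\rho_Fe^{-\alpha\varphi/D}$ be a probability density. Let $\mathcal E=\mathrm{KL}(\rho\,|\,\bar\rho_F)$ be the relative entropy, and put $\mathcal I=\int|\nabla\log(\rho/\rho^\alpha)|^2\dd\rho$. By \eqref{eq:drift},
\[
\partial_t\rho=\nabla\cdot\big[\rho\big(D\nabla\log(\rho/\rho^\alpha)-f\big)\big].
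\]
Integration by parts and Young's inequality give
\[
\begin{aligned}
\dot{\mathcal E}&=\int\partial_t\rho\,\log\frac{\rho}{\rho^\alpha}\dd x-\frac\alpha D\,\frac{\mathrm d}{\mathrm dt}\int\varphi\dd\rho\\
&\le-\frac D2\,\mathcal I+\frac{\|f\|_\infty^2}{2D}+C\beta .
\end{aligned}
\]
For $|\alpha|\le1$, the densities $\rho^\alpha$ lie between fixed positive constants. They therefore satisfy a uniform logarithmic Sobolev inequality $\frac D2\mathcal I\ge c_1\mathrm{KL}(\rho\,|\,\rho^\alpha)$ \citep{holley}. Since $\varphi$ is nonconstant,
\[
\begin{aligned}
\mathrm{KL}(\rho\,|\,\rho^\alpha)&=\mathcal E+\mathrm{KL}(\bar\rho_F\,|\,\rho^\alpha)+\frac\alpha D\int\varphi\dd(\rho-\bar\rho_F)\\
&\ge\mathcal E+c_2\alpha^2-C\beta .
\end{aligned}
\]
The constants $c_1,c_2>0$ depend only on $\bar V$, $\varphi$ and $D$. We may thus require $4\delta^2/D\le c_1c_2$. Then \eqref{eq:drift} yields
\[
\dot{\mathcal E}\le-c_1\mathcal E+C\beta,\qquad\mathcal E(0)=0 .
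\]
Hence $\mathcal E\le C\beta$, and Pinsker's inequality gives $W_1(\mu_F,\bar\rho_F)\le C\sqrt\beta$.

Finally, replace $\mu_F$ by $\bar\rho_F$ in the second line of \eqref{eq:moments}. Stationarity of $\bar\rho_F$ and \eqref{eq:drift} give
\[
\Big|\alpha\int|\nabla\varphi|^2\dd\bar\rho_F-\int f\cdot\nabla\varphi\dd\bar\rho_F\Big|\le C\sqrt\beta .
\]
If $4\delta\|\nabla\varphi\|_\infty\le\int|\nabla\varphi|^2\dd\bar\rho_F$, this implies $|\alpha|\le C\sqrt\beta$. All three terms defining $\zeta$ are then at most $C\sqrt\beta+o(1)$. For small $\beta$ their sum stays below $\varrho$, so $\zeta>T$ on $\mathcal G_N$. \qed
\end{pf}

\begin{rem}[Margin and lifetime]
By \eqref{eq:LFmargin}, a margin $m$ corresponds to a value of $\log(TN_F^{1/3}/p)$ proportional to $N_F\,U^{1/2}m^{3/2}$. At fixed size, horizon and failure probability, halving the margin requires leaders that are eight times faster.
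\end{rem}

\section{Conclusion}
The graph distance that determines the relative degree of a mean-field barrier also determines the margin needed by a finite swarm. Under (A1)--(A3), the margin \eqref{eq:margin} is necessary, on time average along boundary intervals, for every causal controller that tracks the plan. It is attained on fixed horizons for any interaction graph. In the leader-follower model, it is also attained over subexponentially long horizons around stationary densities.

These results are asymptotic, and we have not estimated the population size at which the leading term becomes accurate. The filter requires exact, continuous position measurements. Sampled or noisy measurements, plans that saturate the speed limit, and simultaneously active leader and follower constraints remain open.

\end{document}
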